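# Conical singularities of symmetric or weakly confined charged drops under convexity constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lamboley and Prunier proved that convex minimizers of the perimeter plus a volume-Lipschitz term are $C^{1,1}$, and left open the case of capacitary terms. We show that this regularity fails for the Newtonian capacity in $\mathbb R^3$. We minimize $P+Q^2/\mathrm{Cap}$ at fixed volume and large charge in two settings: among centrally symmetric convex bodies, and among all convex bodies after adding an explicit harmonic potential. This potential depends on the charge and carries a vanishing fraction of the energy. In both settings every minimizer is a body of revolution ending in two exact circular cones. We also prove that, for every charge and every locally bounded potential, minimizers are $C^1$ outside finitely many vertices.

## 1 Introduction

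This paper concerns the limits of the regularity theory for isoperimetric problems among convex bodies. Let $P$ denote the perimeter. Lamboley and Prunier [LP] showed that convex minimizers of $P+\mathcal R$, with or without a volume constraint, are $C^{1,1}$ if $\mathcal R$ is locally Lipschitz for the distance $|K\Delta K'|$. This covers potential energies, the torsion, and Dirichlet and Neumann eigenvalues. They point out that the electrostatic energy of a conductor, which comes from an exterior PDE, is not covered, and propose to adapt their method to it. We show that in dimension three the conclusion itself fails.

For a convex body $K\subset\mathbb R^3$, let $u_K$ be the continuous function equal to $1$ on $K$, harmonic outside $K$ and vanishing at infinity. Set $\mathrm{Cap}(K)=\int|\nabla u_K|^2$. We minimize
$$E(K)=P(K)+\int_Kg+\frac{Q^2}{\mathrm{Cap}(K)}\qquad\text{subject to }|K|=V.\tag{1.1}$$
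Points are written $X=(x,t)\in\mathbb R^2\times\mathbb R$. For small $\delta>0$ put
$$\ell=\log\frac1\delta,\qquad V=\frac{2\pi}3\delta^2,\qquad Q^2=\frac{4\pi^2\delta}{\ell},$$
and consider two problems.

* **(A)** $g=0$, and the admissible sets are the convex bodies of volume $V$ with $K=-K$.
* **(B)** $g=\dfrac1{\delta\sqrt\ell}\Big(t^2+\dfrac{|x|^2}{\delta^2}\Big)$, and all convex bodies of volume $V$ are admissible.

Up to scaling, (A) depends only on $Q^2/V=6\pi/(\delta\ell)$. It therefore covers every volume and every sufficiently large charge.

**Theorem 1.1.** *Let $\eta\in(0,\frac12)$. For $\delta$ small enough, problems (A) and (B) have solutions. Every solution is, after a rotation in case (A), a body of revolution*
$$K=\{t_-\le t\le t_+,\ |x|\le r(t)\},\qquad r(t)=\beta_\pm|t-t_\pm|\quad\text{for }\pm t\ge\eta .$$
*In particular $K$ is not $C^1$. As $\delta\to0$ we have $t_\pm\to\pm1$, $\beta_\pm/\delta\to1$ and $\int_Kg=o(E(K))$.*

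The second result shows that isolated vertices are the only way in which $C^1$ regularity can fail. For a closed convex cone $\Gamma\ne\mathbb R^3$ with nonempty interior, let $\nu(\Gamma)>0$ be the degree of the positive homogeneous harmonic function in $\mathbb R^3\setminus\Gamma$ that vanishes on $\partial\Gamma$.

**Theorem 1.2.** *Let $V,Q>0$ and $g\in L^\infty_{\rm loc}(\mathbb R^3)$ be arbitrary. Let $K$ minimize (1.1) among all convex bodies, or among those with $K=-K$. Then $\partial K$ is $C^1$ outside a finite set. At each singular point, the tangent cone $\Gamma$ contains no line and satisfies $\nu(\Gamma)\le\frac12$.*

The bodies of Theorem 1.1 thus have exactly two singular points. These are caused by the capacity: with $Q=0$, the solutions of (B) are $C^{1,1}$ by [LP, Proposition 3.1].

We do not decide whether singular points occur when there is neither a symmetry assumption nor a potential. Either one is used to locate the widest section of the drop and to prevent the drop from bending.

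**Motivations.** The energy (1.1) is Rayleigh's model of a charged conducting drop. Without a geometric constraint it is ill posed [GNR1], which led Goldman, Novaga and Ruffini to study it among convex bodies. They expected conical singularities in dimension three but could not prove that they occur [GNR2, Introduction]. Whether such singularities can appear in the convex class is also asked in [GR, Section 4, problem ii)]. Theorem 1.1 gives a positive answer in the settings (A) and (B).

For a circular cone, $\nu(\Gamma)\le\frac12$ means that the half-angle is at most Taylor's angle, about $49.3^\circ$ [T]. Our cones are much sharper than this, and the convexity constraint is active along them.

**State of the art.** Before [LP], Bucur [B] obtained $C^1$ regularity for convex spectral minimizers, and Lamboley, Novruzi and Pierre [LNP] developed a planar $C^{1,1}$ theory. For charged drops, [GNR2] proves existence for all charges and $C^{1,1}$ regularity for the logarithmic energy in the plane. It also shows that in $\mathbb R^3$ rescaled minimizers converge to a segment as $Q\to\infty$. Prunier [Pr] proved that in dimension at least three the ball is the minimizer for small charge. We know of no earlier proof that a convex minimizer of (1.1) can be singular.

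**Strategy of proof and plan of the paper.**

1. Section 2.1 shows that minimizers are close to a thin double cone.
2. Sections 2.2–2.5 show that the energy of a body close to this double cone can be lowered, unless the body is exactly rotationally symmetric with exactly conical ends. This is the main step.
3. Section 3 proves Theorem 1.2 by a cutting argument in the spirit of [B, GNR2, LP].

Estimates on the potentials of thin bodies are collected in the Appendix. For standard facts on convex bodies we refer to [S].

## 2 Singular minimizers

### 2.1 The limit shape

Set $K^\delta=\{(x/\delta,t):(x,t)\in K\}$ and $\mathcal B=\{|x|+|t|\le1\}$. In case (A) we rotate each solution so that one of its diameters lies on the $t$-axis.

**Lemma 2.1.** *Both problems have solutions. As $\delta\to0$, $K^\delta\to\mathcal B$ in the Hausdorff distance, uniformly over solutions.*

We use two classical facts. First, the prolate spheroid with semi-axes $A>B$ and foci $(0,\pm F)$ has exterior potential and capacity
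$$\frac1{2\log\frac{A+F}B}\int_{-F}^F\frac{d\tau}{|X-(0,\tau)|},\qquad\frac{4\pi F}{\log\frac{A+F}B}.\tag{2.1}$$
Second, Favard's inequality [F] states that a concave function $R\ge0$ on an interval of length $2L$ satisfies $\int R^2\le\frac2{3L}(\int R)^2$. For $R\not\equiv0$, equality holds only if the region under the graph is a triangle.

*Proof.* At fixed volume the perimeter bounds the diameter, so existence follows from Blaschke's selection theorem.

Let $\kappa=\ell^{-1}\log\ell$. The admissible body $\mathcal B_\delta=\{|x|/\delta+|t|\le1\}$ contains the spheroid with $A=1-1/\ell$ and $B=\delta/\ell$. Hence any solution satisfies
$$E(K)\le3\pi\delta+C\kappa\delta+\int_{\mathcal B_\delta}g=(3\pi+o(1))\delta .$$

Let $a_1\ge a_2\ge a_3$ be the semi-axes of the John ellipsoid of $K$. Then
$$a_1a_2a_3\simeq\delta^2,\qquad a_1a_2\lesssim\delta,\qquad \frac1\ell\lesssim\mathrm{Cap}(K)\lesssim \frac{a_1}{\log(2a_1/a_2)}.$$
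The first two relations give $a_3\gtrsim\delta$ and $a_1\lesssim1$. The third gives $a_1\gtrsim1/\ell$, so $a_2\lesssim\delta\ell$. Using it again, we get $a_1\simeq1$ and $a_2\simeq\delta$.

Thus $K$ lies in a cylinder of length $2L=\operatorname{diam}K$ and radius $C\delta$, hence in a spheroid with $A=(1+1/\ell)L$ and $B=C\delta\ell$. Slice $K$ perpendicularly to a diameter. Brunn's theorem, the planar isoperimetric inequality, Favard's inequality and (2.1) give
$$P(K)\ge2\pi\delta\sqrt L,\qquad Q^2/\mathrm{Cap}(K)\ge\pi\delta/L-C\kappa\delta .$$
Since $2\sqrt L+1/L\ge3$, with equality only at $L=1$, we obtain $L\to1$ and $P(K)/\delta\to2\pi$. In case (B) we also obtain
$$\int_{K^\delta}|X|^2\le\int_{\mathcal B}|X|^2+C\kappa\sqrt\ell.\tag{2.2}$$

In both cases $K^\delta$ stays bounded. Any limit has height $2$ and volume $2\pi/3$, and the perimeters of its horizontal sections have integral at most $2\pi$. By the equality cases, these sections are discs whose radius is a triangular function of $t$ with maximum $1$.

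In case (A) the limit then contains $\mathcal B$, so it equals $\mathcal B$. In case (B), let $\Delta$ be the distance from the peak of this function to the midpoint of its support. The variance of $t$ on the limit body is $\frac1{10}+\frac{\Delta^2}{20}$. Hence (2.2) forces $\Delta=0$, the mean of $t$ to vanish, and all the discs to be centered. ∎

### 2.2 A quantitative symmetrization

#### 2.2.1 Preliminaries

Fix $\eta\le10^{-3}$. Fix also an even smooth function $0\le\chi\le1$, supported in $(-\eta,\eta)$ and equal to $1$ near $0$, with $|t\chi'|+t^2|\chi''|\le\frac12$. A slowly varying function of $\log|t|$ has these properties.

Let $\delta<\delta_0$. We call an admissible body $K$ a *needle* if it is smooth with positive Gauss curvature and $d_H(K^\delta,\mathcal B)<\delta_0$. In case (A) we also require its highest point to lie on the $t$-axis.

Constants $c,C$ may depend on $\eta$ and $\chi$, unless they are called absolute. The symbol $o(1)$ denotes a quantity tending to $0$ with $\delta_0$, uniformly in $\delta$ and $K$. A needle lies between two dilates of $\mathcal B_\delta$ of ratio $1+o(1)$, so
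$$P(K)=(2\pi+o(1))\delta,\qquad\mathrm{Cap}(K)=(4\pi+o(1))/\ell.\tag{2.3}$$

**Sections.** For $t_-<t<t_+$, let $h(t,\phi)$ be the support function of the section at height $t$, in the direction $n=(\cos\phi,\sin\phi)$. It is concave in $t$. Arclength on the boundary of the section is $dS=(h+h_{\phi\phi})d\phi$.

Denote the perimeter of the section by $2\pi r$, its area by $\pi R^2$, its centroid by $\gamma$, and its Steiner point by $p=\frac1\pi\int hn\,d\phi$. The functions $r\ge R$ are concave on $[t_-,t_+]$, and we extend them by zero. Put
$$d=r-R,\qquad D=\pi(r^2-R^2),\qquad m=\frac{RR'}r,\qquad J=\int(h_t-m)^2dS .$$
Since $(\pi R^2)'=\int h_t\,dS$, the number $m$ is the $dS$-mean of $h_t$.

We have $r/\delta=(1-|t|)_++o(1)$. On compact subsets of $(-1,1)$, $h/\delta=1-|t|+o(1)$ and $|h_t|\le2\delta$. If the subset avoids $0$, then $h_t/\delta=-\operatorname{sign}t+o(1)$. Moreover
$$D\simeq\|h-r-p\cdot n\|^2_{H^1(d\phi)},\qquad|p''|\le2|r''|,\qquad|\gamma-p|\le C\sqrt D\ \text{ for }|t|\le\tfrac12.\tag{2.4}$$
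The first relation follows from Fourier series, and the second from $h_{tt}\le0$. The third holds because the boundary of the section lies in an annulus of width $C\sqrt D$ centered at $p$.

**Ends.** Let $\hat r$ equal $r$ for $|t|\le1-\eta$, and continue it along its two tangent lines until they vanish, at $T_\pm=\pm1+o(1)$. Everything said about the upper end is to be repeated at the lower one.

At the upper end we use the variable $s=T_+-t$. A dot denotes $\partial_s$, and square brackets denote evaluation at a value of $s$. Put
$$a=T_+-t_+>0,\qquad s_0=T_+-1+\eta,\qquad G=\hat r-r .$$
Then $a=o(1)$, and $\hat r=\beta s$ for $0\le s\le s_0$, with $\beta=(1+o(1))\delta$. On $[a,s_0]$ the function $G$ is convex and decreases from $\beta a$ to $0$.

Let $\nu=\nu(\{|x|\le\beta s\})$. By Lemma 4.1, $\nu=(1+o(1))/(2\ell)$. Define
$$\mathcal T_+=\delta a^{1+2\nu}+\int_{2a}^{s_0}2\nu s^{2\nu-1}G\,ds,\qquad\mathcal T=\mathcal T_++\mathcal T_- .$$
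Integration by parts, together with $s\le s_0^{1-2\nu}s^{2\nu}$, gives
$$\int_{2a}^{s_0}s^{2\nu}|\dot G|\le(1+o(1))\mathcal T_+,\qquad\int_0^{s_0}G\le2\beta a^2+\int_{2a}^{s_0}s|\dot G|\le2\eta\,\mathcal T_+.\tag{2.5}$$

**Deficits.** Set
$$M=\int(1-\chi)|\hat r''|\,dt,\qquad\mathcal D=\frac1\delta\int D\,dt+M+\mathcal T,\qquad\mathcal J=\int_{-4\eta}^{4\eta}J\,dt .$$
Let $\mathcal W=0$ in case (A), and $\mathcal W=\delta^{-3}\ell^{-1/2}\int\pi R^2|\gamma|^2dt$ in case (B). The asymptotics above show that $\mathcal D+\mathcal J=o(\delta)$.

#### 2.2.2 Main result

**Proposition 2.2.** *Suppose that $\eta$ is below an absolute constant, and that $\delta_0$ is small enough depending on $\eta$. For every needle $K$ there is an admissible body $\widetilde K$ with*
$$E(\widetilde K)\le E(K)-c\,(\mathcal D+\mathcal J+\mathcal W).$$

**Ideas of the proof.** Restoring a missing conical tip of length $a$ costs perimeter of order $\delta a^2$, and saves electrostatic energy of order $\delta a^{1+2\nu}$. However, the tangent planes of a general needle need not meet at one point, so we must symmetrize while restoring the tips. Symmetrization may decrease the capacity. We have to show that this loss is small compared with the deficits, however small the deficits are. This requires the same exponent $\nu$ in the upper and lower bounds.

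### 2.3 Consequences of convexity

Choose $\tau_0\in[\eta,2\eta]$ and $\tau\in[3\eta,4\eta]$ such that $D(\pm\tau_0)+D(\pm\tau)\le C\delta\mathcal D$.

Define a continuous center line $z$ as follows. On $[-\tau,\tau]$ put $z=\gamma$. On each of the two remaining half-lines, let $z$ be affine with $(z(t_\pm),t_\pm)\in K$. Call the two slopes $\alpha_\pm$, and set $\alpha=\max|\alpha_\pm|=o(\delta)$. Put
$$f=h-r-z\cdot n,\qquad N(t)=\|f(t,\cdot)\|_{H^1}.$$
Then $\int f\,d\phi=0$ and $\int f_t\,dS=-D'$. For $t\ge\tau$, and likewise for $t\le-\tau$, define
$$\Theta=|\dot D|+\int\dot f^2dS+s\int\dot f^2d\phi .$$

**Lemma 2.3.**

(a) *We have $\int_{-1/2}^{1/2}N^2\le C\delta\mathcal D$, and $|f|+|f_\phi|=o(\delta)$ for $|t|\le\frac12$.*

(b) *For $|t|<\tau$ we have $|z'|\le C\delta$ and $\pi\delta|z'|^2\le\frac65J+C\delta N^2$.*

(c) *There is $\beta_1=(1+o(1))\delta$ such that $\dot r+\dot f\ge\beta_1$ for $\tau<t<t_+$. If also $s\ge2a$, then $|\dot r|+|\dot f|\le C\delta$. Finally,*
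$$\int_{2a}^{T_+-\tau}s^{2\nu-1}\Theta\,ds\le C\ell\delta\mathcal D .$$

*Proof.* (a) By (2.4), $|p'(t)-p'(1-\eta)|\le2M+2|\dot G|$ for $\eta\le t<t_+$. Integrate this from $\tau$ to $t_+$. Since $|z(\tau)-p(\tau)|^2+M^2+\delta^2a^2\le C\delta\mathcal D$, we get
$$|p'-\alpha_+|^2\le C\delta\mathcal D\quad\text{on }[\eta,1-\eta].\tag{2.6}$$
Hence $N^2\le C(D+\delta\mathcal D)$ for $|t|\le\frac12$. On this interval $f=o(\delta)$ and $f_{\phi\phi}\ge-C\delta$, so $f_\phi=o(\delta)$.

(b) Since $\int f_\phi^2f_{\phi\phi}\,d\phi=0$ and $\|f\|_\infty\le CN$, we have
$$\int(f^2+f_\phi^2)(\rho+f+f_{\phi\phi})\,d\phi\le C\rho N^2\qquad(\rho\ge r,\ |t|\le\tfrac12).\tag{2.7}$$
Differentiating the centroid, and using $\int n\,dS=0$, gives
$$\pi R^2\gamma'=\int\big((r+f)n+f_\phi n^\perp\big)h_t\,dS=r\int n\,(h_t-m)\,dS+O(\delta^2N).$$
For unit vectors $w$ we have $\int(w\cdot n)^2dS=(1+o(1))\pi r$. Therefore $|\gamma'|\le(1+o(1))\sqrt{J/(\pi r)}+CN$, which gives (b).

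(c) For $t>\tau$, concavity of $h$ gives
$$\dot r+\dot f\ge\frac{h(\tau_0,\phi)-h(\tau,\phi)}{\tau-\tau_0}+\alpha_+\cdot n=:\beta_0+b(\phi),$$
where $b$ has mean zero. By (2.4) and (2.6), $\|b\|_{H^1}^2\le C\delta\mathcal D$. We take $\beta_1=\beta_0+\min b$.

Let $e\ge0$ be the difference between the two sides, and let $\bar e$ be its mean in $\phi$. Then
$$\dot f=b+e-\bar e,\qquad\bar e\le M+|\dot G|,\qquad\int_{2a}^{T_+-\tau}s^{2\nu}\bar e\le C\mathcal D .$$
Since $\dot h>0$, the sections are nested, so $h[s]-h[a]\le\pi r\le\pi\beta s$. By concavity, $\dot h\le2\pi\beta$ for $s\ge2a$. In this range, therefore,
$$e\le C\delta,\qquad \dot f^2\le C\delta(\mathcal D+e+\bar e).$$

By (2.4), $|\int b\,dS|\le C\|b\|_{H^1}\sqrt D$. The identity $\int\dot f\,dS=-\dot D$ then yields
$$\dot D+\int e\,dS\le\Xi:=C\delta s\,\bar e+C\sqrt{\delta\mathcal D}\sqrt D .$$
Because $D[2a]\le C\delta^2a^2$, integration gives $\sup D\le C\delta\mathcal D$ on $[2a,T_+-\tau]$. Consequently $\int s^{2\nu-1}\Xi\le C\delta\mathcal D/\nu$.

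We also have $|\dot D|+\int e\,dS\le3\Xi-2\dot D$. As $s^{2\nu-1}$ decreases and $D\ge0$,
$$-\int_{2a}^{T_+-\tau}s^{2\nu-1}\dot D\le(2a)^{2\nu-1}D[2a]\le C\delta\mathcal D .$$
Together with the bound on $\dot f^2$, this proves (c). ∎

### 2.4 The capacity under symmetrization

Fix a smooth function $0\le\xi(t)\le1$, equal to $0$ for $|t|\le\frac14$ and to $1$ for $|t|\ge\frac12$. Let $K^\sharp$ be the body of revolution over $[t_-,t_+]$ with profile
$$r^\sharp=\sqrt{\xi r^2+(1-\xi)R^2},$$
except that at each end we set
$$r^\sharp=r[2a]-\beta_1(2a-s)\qquad\text{for }a\le s\le2a .$$
Let $\hat K$ be the body of revolution with profile $r^\sharp$ for $|t|\le1-\eta$, and $\hat r$ elsewhere.

These two sets need not be convex. The function $r^\sharp$ is $C\delta$-Lipschitz on $[t_-,t_+]$. For $a\le s\le2a$ it satisfies $r\le r^\sharp\le(1+o(1))\beta s$.

We write $u$ and $\hat u$ for the potentials of $K^\sharp$ and $\hat K$, regarded as functions of $\rho=|x|$ and $t$. Lemma 4.2 contains the estimates we need for them.

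**Lemma 2.4.** *There is an absolute constant $c_0>0$ such that*
$$\frac{\delta\ell}4\big(\mathrm{Cap}(K)-\mathrm{Cap}(\hat K)\big)\le-c_0\mathcal T+\frac25\mathcal J+7\delta\alpha^2+o(\mathcal D+\mathcal J).$$

*Proof.* We compare both capacities with $\mathrm{Cap}(K^\sharp)$.

**(i) Estimate from above of $\mathrm{Cap}(K)$.**

We apply the method of prescribed level sets of Pólya and Szegő [PS] in each horizontal plane. A related transplantation, near the ball, is used in [Pr, Lemma 2.2].

We construct a continuous function $v=u(\varrho(x,t),t)$ that vanishes at infinity and equals $1$ on the straightened body $K'=\{(x-z(t),t):(x,t)\in K\}$. It will satisfy
$$\int|\nabla v|^2+10\int u_\rho^2\varrho_t^2\le\mathrm{Cap}(K^\sharp)+o\Big(\frac{\mathcal D+\mathcal J}{\delta\ell}\Big).\tag{2.8}$$
Here the derivatives of $u$ are evaluated at $(\varrho,t)$. By the *excess* of a region we mean its contribution to the left side, minus the corresponding contribution to $\int|\nabla u|^2$.

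**The region $t\ge\frac12$.** Set
$$\sigma(\rho,s)=\max\{2a,\ s,\ \min(\rho,\tfrac14)\},\qquad H=\rho+f[\sigma].$$
Let $\varrho(x,t)$ be the least $\rho$ such that $x\cdot n\le H$ for every $\phi$. It is well defined because $H_\rho=1+O(\delta)$, and nonnegative because $f$ has mean zero. We have $\varrho\le r^\sharp$ on $K'$; for $s\le2a$ this follows from $\dot r+\dot f\ge\beta_1$.

Where $\sigma=2a$, we have $\varrho_t=0$ and $|\nabla_x\varrho|=1$ almost everywhere. The convex set $\{\varrho\le\rho\}$ has support function at most $H$, so its perimeter is at most $2\pi\rho$. By the coarea formula, the excess of this part is nonpositive.

Elsewhere outside $K^\sharp$, $H$ is the support function of an outer parallel set of a section of $K'$. The energy element is
$$|\nabla v|^2dx=\frac{u_\rho^2+(u_tH_\rho-u_\rho H_t)^2}{H_\rho}\,(H+H_{\phi\phi})\,d\phi\,d\rho ,$$
with $H_\rho=1+\sigma_\rho\dot f$ and $H_t=\sigma_t\dot f$. The fraction equals
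$$|\nabla u|^2+A\dot f+O\big(|\nabla u|^2|\nabla\sigma|\,\dot f^2\big),$$
where $A$ does not depend on $\phi$ and $|A|\le C|\nabla u|^2|\nabla\sigma|$. The term $u_\rho^2\varrho_t^2$ is bounded by the same remainder.

The measure $(H+H_{\phi\phi})d\phi$ equals $dS+(\rho-r)d\phi$, with the section taken at $\sigma$. It has mass $2\pi\rho$, and the integral of $\dot f$ against it is $-\dot D[\sigma]$. By the coarea formula, Lemma 4.2(c) and Lemma 2.3(c), the excess is at most
$$C\iint|\nabla u|^2|\nabla\sigma|\Big(1+\frac\rho\sigma\Big)\Theta[\sigma]\,d\rho\,ds\le\frac C\delta\int_{2a}^{T_+-1/2}s^{2\nu-1}\Theta\,ds\le C\ell\mathcal D .$$

**The region $|t|\le\frac12$.** Here we pass to a deformation that preserves areas. For $\rho\ge r$, let $y(\rho,t,\vartheta)$ be the radial function of the convex set with support function $\rho+f$. Put $Z_1=y^2-\rho^2$, and extend it to $\rho\le r$ as a constant in $\rho$. Put
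$$Z_2=y(r,t,\vartheta)^2-R^2,\qquad Z=\xi Z_1+(1-\xi)Z_2,\qquad Y=\rho^2+Z .$$
By Steiner's formula, the mean of $Z$ in $\vartheta$ is $-\xi D/\pi$. At $\rho=r^\sharp$, $\sqrt Y$ is the radial function of the section of $K'$.

At the boundary point with normal $n$ we have
$$y^2=(\rho+f)^2+f_\phi^2,\qquad(y_\rho,y_\vartheta,y_t)=\frac y{\rho+f}\,(1,f_\phi,f_t),$$
and $\rho\,d\vartheta$ is comparable to arclength. Lemma 2.3(a) and (2.7) give $|Z|+\rho|Z_\rho|+|Z_\vartheta|=o(\rho^2)$, and
$$\int(Z^2+\rho^2Z_\rho^2+Z_\vartheta^2)\,d\vartheta\le C\rho^2N^2.\tag{2.9}$$

The same formulas give
$$\partial_tZ_2=2r(h_t-m-z'\cdot n)+O\big(\delta|f|+\delta|f_\phi|\big).$$
The function $h_t-m-z'\cdot n$ equals $f_t$ minus its $dS$-mean. Also $|\partial_tZ_1|\le C\rho|f_t|$ for $\rho>r$, while $Z_1=Z_2-D/\pi$ for $\rho<r$. Using Lemma 2.3(b) and $(D')^2\le C\delta\int f_t^2dS$, we obtain
$$\int Z_t^2\,d\vartheta\le C\rho^2N^2+C\begin{cases}\delta J,&|t|<\tau,\\(\rho+\rho^2)\Theta,&\tau<|t|\le\frac12 .\end{cases}\tag{2.10}$$

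Outside $K'$, define $\varrho$ by $|x|^2=Y(\varrho,t,\vartheta)$. This agrees with the previous definition at $|t|=\frac12$. The energy element is now
$$|\nabla v|^2dx=\Big(u_\rho^2\,\frac{4Y+Y_\vartheta^2/Y+Y_t^2}{2Y_\rho}-u_\rho u_tY_t+\frac12u_t^2Y_\rho\Big)d\vartheta\,d\rho ,$$
and the term containing $Y_t^2$ is $u_\rho^2\varrho_t^2\,dx$. We expand
$$\frac{2Y}{Y_\rho}=\rho+\frac Z\rho-\frac{Z_\rho}2+O\Big(\frac{Z^2}{\rho^3}+\frac{Z_\rho^2}\rho\Big).$$
The means of $Z$, $Z_\rho$ and $Z_t$ are respectively nonpositive, zero and $-(\xi D)'/\pi$. By (2.9) and (2.10), the excess is at most
$$C\iint|\nabla u|^2\Big(\frac{N^2+\delta J\,1_{|t|<\tau}}\rho+(1+\rho)\big(N^2+\Theta\,1_{|t|>\tau}\big)\Big)d\rho\,dt .$$
Lemmas 4.2(a) and 2.3 bound this by $C(\mathcal D+\mathcal J)/(\delta\ell^2)+C\ell\mathcal D$. This proves (2.8).

**Undoing the straightening.** We test $\mathrm{Cap}(K)$ with $v(x-z(t),t)$. Its energy is
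$$\int|\nabla v|^2-2\int(u_t+u_\rho\varrho_t)\,z'\cdot\nabla_xv+\int(z'\cdot\nabla_xv)^2 .$$
The term containing $u_t$ vanishes by the coarea formula, because the normal to a closed level curve has integral zero. Hence $\mathrm{Cap}(K)$ is at most the left side of (2.8) plus $\frac{11}{10}\int(z'\cdot\nabla_xv)^2$.

For $|t|<\tau$ we have $\nabla_x\varrho=x/|x|+o(1)$ and $dx=\rho\,d\rho\,d\vartheta$. For $|t|>\tau$ we have $|z'|\le\alpha$. Lemma 4.2(a) and (2.8) therefore give
$$\int(z'\cdot\nabla_xv)^2\le\frac{\pi+o(1)}\ell\int_{-\tau}^\tau|z'|^2+\frac{8\pi+o(1)}\ell\,\alpha^2 .$$
With Lemma 2.3(b), we conclude that
$$\frac{\delta\ell}4\big(\mathrm{Cap}(K)-\mathrm{Cap}(K^\sharp)\big)\le\frac25\mathcal J+7\delta\alpha^2+o(\mathcal D+\mathcal J).\tag{2.11}$$

**(ii) Estimate from below of $\mathrm{Cap}(\hat K)$.**

Let $\mu=-\Delta u$ and $\hat\mu=-\Delta\hat u$. Since $\int u\,d\hat\mu=\int\hat u\,d\mu$,
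$$\mathrm{Cap}(\hat K)-\mathrm{Cap}(K^\sharp)=\int(1-u)\,d\hat\mu-\int(1-\hat u)\,d\mu.\tag{2.12}$$
We estimate the contribution of each end with Lemmas 4.1 and 4.2(b). In this step $c$ is absolute.

The last integral is carried by the set where $a\le s\le2a$ and $\beta s\le\rho\le(1+o(1))\beta s$. There $1-\hat u=o(\nu a^\nu)$. Testing $\mu=\Delta(1-u)$ with a cutoff at scale $a$ shows that this set has $\mu$-measure at most $Ca^{1+\nu}$. Its contribution is therefore $o(\nu a^{1+2\nu})$.

For the first integral, the bound $1-\hat u\ge\Psi/2$ gives $d\hat\mu\ge c\nu s^\nu ds$ on the conical part of $\partial\hat K$, after integration in the angle. It remains to bound $1-u$ from below on that cone.

* At the point $s=-2a$ of the axis, $1-u\ge a^\nu/2$. Harnack's inequality in $\{s<a\}$ gives $1-u\ge ca^\nu$ on the cone for $0\le s\le a/2$.
* Let $3a\le s\le s_0$. At $\rho=2\beta s$ we have $1-u\ge c\nu s^\nu$. In the ball of radius $10\beta s$ about the boundary point $\rho=r[s]$, the set $K^\sharp$ lies on one side of its tangent plane. The Harnack and Hopf inequalities in the opposite half-ball give $1-u\ge c\nu s^\nu G/(\beta s)$ at $\rho=\beta s$.

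This end thus contributes to (2.12) at least
$$c\nu a^{1+2\nu}+\frac{c\nu}\beta\int_{3a}^{s_0}\nu s^{2\nu-1}G\ge\frac c{\delta\ell}\,\mathcal T_+ ,$$
where we used $G\le\beta a$ on $[2a,3a]$. Together with (2.11), this proves the lemma. ∎

### 2.5 Proofs of Proposition 2.2 and Theorem 1.1

*Proof of Proposition 2.2.*

**Construction of a competitor.** Let $r_0$ be the concave function defined by
$$r_0''=\chi R''\ \text{ on }(T_-,T_+),\qquad r_0(T_\pm)=0 .$$
We have $\int_{|t|\le3/4}d\le C\mathcal D$ and
$$(r_0-\hat r+\chi d)''=(1-\chi)|\hat r''|+2(\chi'd)'-\chi''d .$$
Hence $\|r_0-\hat r\|_{L^1}\le C\mathcal D$.

On $\{|t|\ge\eta\}$, the function $(r_0-\hat r)''$ has $L^1$ norm at most $M$. On $[-\frac12,\frac12]$, the function $(r_0-R)''=(1-\chi)(|r''|+d'')\ge0$ has $L^1$ norm at most $C\mathcal D$, as one sees by multiplying by a cutoff and integrating by parts. Therefore
$$\|r_0-\hat r\|_{C^1(\{|t|\ge\eta\})}+\|r_0-R\|_{C^1([-1/2,1/2])}\le C\mathcal D.\tag{2.13}$$

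Let $K_*$ be the convex body of revolution with profile $r_*=(1+C_1\mathcal D/\delta)\,r_0$. Both $r_0$ and $\hat r$ vanish at $T_\pm$, so (2.13) gives $K_*\supset\hat K$ for a large enough constant $C_1$.

The estimate (2.13) also holds for $r_*$. In addition $\|r_*-r\|_{L^1}\le C\mathcal D$ and $\|r_*^2-R^2\|_{L^1}\le C\delta\mathcal D$. The body $K_*$ satisfies (2.3), and it is symmetric in case (A).

Let $\widetilde K=\lambda K_*$, with $\lambda$ chosen so that the volume is $V$. Then $|\lambda-1|\le C\mathcal D/\delta$. By scaling and (2.3),
$$E(\widetilde K)=E(K_*)+(3\pi+o(1))\delta(\lambda-1)=E(K_*)-\frac3{2\delta}(|K_*|-V)+o(\mathcal D).\tag{2.14}$$

**Perimeter and potential.** Let $\Phi(y)=\sqrt{1+y^2}-1$. We apply Jensen's inequality on each section, in its strengthened form for $|t|\le4\eta$:
$$P(K)=2\pi\int r+\iint\Phi(h_t)\,dS\,dt\ge2\pi\int r\,(1+\Phi(m))+\Big(\frac12-o(1)\Big)\mathcal J .$$

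The range $s\le2a$ contributes at most $C\delta^3a^2$ to $\int r_*\Phi(r_*')$. Elsewhere,
$$r_*\Phi(r_*')-r\Phi(m)\le C\delta^2|r_*-r|+C\delta\,r|r_*'-m| .$$
For $|t|\le\frac12$ we have $|r_*'-m|\le C(\mathcal D+d)$. For $|t|\ge\frac12$ we have $r|r_*'-m|\le C\delta s(\mathcal D+|\dot G|)+|\dot D|$. By (2.5) and Lemma 2.3(c),
$$P(K_*)-P(K)\le2\pi\int(r_*-r)-\frac12\mathcal J+o(\mathcal D+\mathcal J).\tag{2.15}$$

Among planar sets of given area, the disc has the least moment of inertia about its centroid. Hence
$$\int_{K_*}g-\int_Kg\le-\mathcal W+\frac C{\delta\sqrt\ell}\,\|r_*^2-R^2\|_{L^1}=-\mathcal W+o(\mathcal D).\tag{2.16}$$

**The leading term.** Let $\Lambda(t)=\frac\pi2t^2(1-|t|)$, so that $-\Lambda''=2\pi-3\pi(1-|t|)$. Then
$$I:=2\pi\int(r_*-r)-\frac3{2\delta}(|K_*|-V)=-\int\Lambda''(r_*-r)-\frac3{2\delta}\int D+o(\mathcal D).$$
We split $r_*-r=(r_*-r_0)+(\hat r-r)+(r_0-\hat r)$.

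The first part contributes $o(\mathcal D)$, because $\int_{-1}^1\Lambda''(t)(1-|t|)\,dt=0$. The second contributes at most $14\eta\mathcal T$, by (2.5). For the third we integrate by parts twice, using $\Lambda(T_\pm)=o(1)$ and (2.13):
$$-\int\Lambda''(r_0-\hat r)=-\int\Lambda(1-\chi)|\hat r''|+\int(\Lambda\chi)''d+o(\mathcal D).$$

On the support of $(1-\chi)\hat r''$ we have $\Lambda\ge c$. The choice of $\chi$ gives $(\Lambda\chi)''\le2\pi$, and $2\pi d\le\frac5{4\delta}D$ for $|t|\le\eta$. Therefore
$$I\le-\frac1{4\delta}\int D-cM+14\eta\mathcal T+o(\mathcal D).\tag{2.17}$$

**Conclusion.** By (2.3), $Q^2/(\mathrm{Cap}(K)\,\mathrm{Cap}(K_*))=(1+o(1))\delta\ell/4$. Since $K_*\supset\hat K$, Lemma 2.4 and (2.14)–(2.17) give
$$E(\widetilde K)-E(K)\le-\frac1{4\delta}\int D-cM-(c_0-14\eta)\mathcal T-\frac1{10}\mathcal J-\mathcal W+8\delta\alpha^2+o(\mathcal D+\mathcal J).$$
We take $\eta\le c_0/28$. It remains to absorb the term $8\delta\alpha^2$.

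In case (A), $z$ is odd and $z(t_+)=0$. Hence $\alpha^2\le4|z(\tau)|^2\le8\eta\int_{-\tau}^\tau|z'|^2$. By Lemma 2.3(b), $8\delta\alpha^2\le25\eta\mathcal J+o(\mathcal D)$, and $25\eta<\frac1{10}$.

In case (B), $z$ is affine on $[\frac14,\frac12]$ and on $[-\frac12,-\frac14]$. By (2.4) and (2.6),
$$\alpha^2\le C\int_{-1/2}^{1/2}|z|^2\le C\int_{-1/2}^{1/2}|\gamma|^2+C\delta\mathcal D\le C\delta\sqrt\ell\,\mathcal W+C\delta\mathcal D .$$
In both cases the term is absorbed. ∎

*Proof of Theorem 1.1.* We may decrease $\eta$ so that Proposition 2.2 applies. Fix $\delta$ small and let $K$ be a solution.

By Lemma 2.1, $K$ is a Hausdorff limit of needles $K_j$. In case (A) we use symmetric smooth approximations. Their highest points converge to that of $K$, which is unique and lies on the axis, so shears tending to the identity place them on the axis.

Since $E(K_j)\to E(K)=\min E$, Proposition 2.2 gives $\mathcal D_j+\mathcal J_j+\mathcal W_j\to0$. It follows that $D\equiv0$ for $K$, so its sections are discs. Next, $a_j\to0$ and $M_j\to0$, while $0\le\hat r_j-r_j\le C\delta a_j$ at the upper end. Thus $r$ is affine on $[\eta,t_+)$ and tends to $0$ at $t_+$. The same holds at the lower end.

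It remains to locate the centers of the discs. In case (B), $\mathcal W_j\to0$ gives $\gamma\equiv0$. In case (A), Lemma 2.3(b) shows that the odd function $\gamma$ vanishes on $[-3\eta,3\eta]$. Moreover $\gamma=p$ is affine on $[\eta,t_+)$, because $|p''|\le2|r''|$. So again $\gamma\equiv0$.

The asymptotic statements follow from Lemma 2.1. ∎

## 3 Partial regularity

The number $\nu(\Gamma)(\nu(\Gamma)+1)$ is the first Dirichlet eigenvalue of $\mathbb S^2\setminus\Gamma$. Hence $\nu$ is monotone and continuous on convex cones with nonempty interior. A wedge of opening $\theta\in(0,\pi]$ has $\nu=\pi/(2\pi-\theta)>\frac12$.

We also use the $L^2$ regularity theory in Lipschitz domains [JK]: the exterior nontangential maximal function $(\nabla u_K)^*$ belongs to $L^2(\partial K)$.

*Proof of Theorem 1.2.* Take the origin inside $K$. Let $X\in\partial K$ have more than one supporting plane, and suppose that its tangent cone satisfies $\nu(\Gamma)>\frac12$. This includes every wedge. We derive a contradiction.

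**Cutting.** Choose a unit vector $n$ in the relative interior of the normal cone at $X$, and put
$$K_\varepsilon=\{Y\in K:(Y-X)\cdot n\le-\varepsilon\}.$$
In the symmetric class we also remove the opposite cap, which only doubles the estimates. Comparing $K$ with the dilate of $K_\varepsilon$ of volume $V$ gives
$$P(K)-P(K_\varepsilon)\le C|K\setminus K_\varepsilon|+C\big(\mathrm{Cap}(K)-\mathrm{Cap}(K_\varepsilon)\big).\tag{3.1}$$

Let $L_\varepsilon$ be the diameter of the cap. The cap contains a ball of radius $c\varepsilon$ and lies within $C\varepsilon$ of a line. Its volume is thus comparable to $\varepsilon^2L_\varepsilon$, and its surface area is at most $C\varepsilon L_\varepsilon$.

Let $w$ be a unit vector orthogonal to this line and to $n$. The projection of the cap along $w$ has area at least $c\varepsilon L_\varepsilon$. Write $n_K$ for the outer normal, and integrate over the removed part of $\partial K$. The Cauchy–Schwarz inequality gives
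$$P(K)-P(K_\varepsilon)=\int(1-n\cdot n_K)\ge\frac12\int(w\cdot n_K)^2\ge c\,\varepsilon L_\varepsilon.\tag{3.2}$$

**Loss of capacity.** Let $\zeta$ be a cutoff at scale $\varepsilon$, equal to $1$ on the cap. Testing with $1-(1-\zeta)(1-u_{K_\varepsilon})$ gives
$$\mathrm{Cap}(K)-\mathrm{Cap}(K_\varepsilon)\le\int(1-u_{K_\varepsilon})^2|\nabla\zeta|^2\le\frac C{\varepsilon^2}\int_{U_\varepsilon}(1-u_K)^2.\tag{3.3}$$
Here $U_\varepsilon$ is a $C\varepsilon$-neighborhood of the cap, and the second inequality uses $K_\varepsilon\supset(1-C\varepsilon)K$.

Suppose first that $L_\varepsilon\to0$. Choose a convex cone $\Gamma'$ compactly contained in the interior of $\Gamma$, apart from the vertex, with $\nu(\Gamma')>\frac12$. At every point of $K$ near $X$, the body contains a translate of a fixed truncation of $\Gamma'$ with its vertex at that point. The homogeneous harmonic function of a slightly smaller cone is then a barrier. It gives $1-u_K\le C\varepsilon^{\nu'}$ on $U_\varepsilon$, for some $\nu'>\frac12$. So (3.3) is $o(\varepsilon L_\varepsilon)$.

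Otherwise $L_\varepsilon\ge c$. Integrating along rays from the origin bounds (3.3) by $C\varepsilon\int((\nabla u_K)^*)^2$, where the integral is over a subset of $\partial K$ of area $O(\varepsilon)$. This is again $o(\varepsilon L_\varepsilon)$.

In both cases (3.1) contradicts (3.2).

**Conclusion.** Every singular point is therefore a vertex with $\nu(\Gamma)\le\frac12$. Suppose there were infinitely many. Their normal cones have disjoint interiors, so their solid angles would tend to zero along a sequence. Their tangent cones all contain a circular cone of fixed aperture. A subsequence would thus converge to a wedge or a half-space, for which $\nu>\frac12$. This contradicts the continuity of $\nu$. ∎

## 4 Appendix

### 4.1 The exterior of a thin cone

Let $\theta$ be the angle with the positive $s$-axis, and let $\theta_0=\arctan\beta$. Let
$$\Psi(\rho,s)=(\rho^2+s^2)^{\nu/2}\psi(\theta)$$
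be the positive harmonic function outside the cone $\{\rho\le\beta s\}$ that vanishes on its boundary. We normalize it by $\psi(\pi)=1$ and extend it by zero inside the cone.

**Lemma 4.1.** *We have $\psi\le1$. As $\beta\to0$, $2\nu\log(1/\beta)\to1$ and, uniformly on $[\theta_0,\pi]$,*
$$\psi'=(1+o(1))\,\nu\cot\frac\theta2,\qquad\psi=(2+o(1))\,\nu\log\frac{\sin(\theta/2)}{\sin(\theta_0/2)} .$$

*Proof.* The equation for $\psi$ reads
$$\psi'(\theta)\sin\theta=\nu(\nu+1)\int_\theta^\pi\psi(\omega)\sin\omega\,d\omega .$$
Hence $0\le\psi'\le\nu(\nu+1)\cot(\theta/2)$. Points have zero capacity on $\mathbb S^2$, so $\nu\to0$. It follows that $\psi\to1$ locally uniformly on $(0,\pi]$. Inserting this in the equation gives the formula for $\psi'$. Integrating it, and using $\psi(\pi)=1$, gives the other two claims. ∎

### 4.2 The potentials of $K^\sharp$ and $\hat K$

**Lemma 4.2.** *With the notation of Section 2.4, the following hold.*

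(a) *$\mathrm{Cap}(K^\sharp)\le(8\pi+o(1))/\ell$. For $|t|\le\frac12$,*
$$\int|\nabla u|^2\frac{d\rho}\rho\le\frac C{\ell^2\delta^2},\qquad\int|\nabla u|^2(1+\rho)\,d\rho\le\frac C\delta,\qquad\int u_\rho^2\,\rho\,d\rho=\frac{1+o(1)}\ell .$$

(b) *In $\Omega=\{\rho\le1,\ -1\le s\le s_0\}$,*
$$\tfrac12\Psi(\rho,s)\le1-\hat u\le C\big(\Psi(\rho,s)+\nu s\big),$$
$$\tfrac12\Psi(\rho,s+a)\le1-u\le C(a+|s|+\rho)^\nu .$$

(c) *For almost every $\sigma_1\in(2a,T_+-\frac12)$, the integral of $|\nabla u|^2(1+\rho/\sigma_1)$ along the curve $\{\sigma=\sigma_1\}$ in the $(\rho,s)$ half-plane is at most $C\sigma_1^{2\nu-1}/\delta$.*

*Proof.* **Comparison with spheroids.** Both bodies contain the spheroid with $F=1-\eta/2$ and $B=\eta\delta/4$. Both lie in the spheroid with $F=2$ and $B=2\delta$. Formula (2.1) gives the capacity bound, and
$$|\ell u+\log\rho|\le C\qquad\text{for }|t|\le1-\eta,\quad r^\sharp\le\rho\le2.\tag{4.1}$$
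It also gives $u\le C/(\ell\rho)$ everywhere, and $u\le C/\ell$ for $|X|\ge3$. The same bounds hold for $\hat u$.

**Proof of (b).** We have $\hat K\subset\{\rho\le\beta s\}$ and $K^\sharp\subset\{\rho\le\beta(s+a)\}$. The two lower bounds follow from the maximum principle in balls of radius $5$ about the vertices of these cones.

For the upper bound on $1-u$, note that $K^\sharp$ contains the cone $\{\rho\le\beta(s-a)\}\cap\Omega$, because $G\le\beta a$. In the rest of $\Omega$, compare the subharmonic function $1-u$ with the harmonic function
$$C\big(\Psi(\rho,s-a)+\nu(s-a)\big).$$
The latter is nonnegative on the cone. It dominates $1-u$ on $\{s=s_0\}$, by (4.1) and Lemma 4.1. It also dominates on the other faces of $\Omega$, where $\Psi=1+o(1)$. The maximum principle gives the upper bound. The proof for $\hat u$ is the same, without the shift by $a$.

The bound $1-u\le C(a+|s|+\rho)^\nu$ holds trivially outside $\Omega$.

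**Gradient bounds.** Consider a boundary point of $K^\sharp$ with $|t|\le\frac34$, or with $t\ge\frac12$ and $s\ge3a/2$. The profile is $C\delta$-Lipschitz. So $K^\sharp$ contains a circular cone with this vertex, of height $cr^\sharp$, whose fixed half-angle is so close to $\pi/2$ that its exponent exceeds $\frac34$. Hence $u$ satisfies a boundary Hölder estimate of exponent $\frac34$ at scale $r^\sharp$.

Combining this with interior gradient estimates, (4.1) and (b), we obtain
$$|\nabla u|\le\frac C\rho\Big(\frac\rho{\rho-r^\sharp}\Big)^{1/4}\times\begin{cases}1/\ell,&|t|\le\frac12,\\(s+\rho)^\nu,&t\ge\frac12,\ s\ge2a.\end{cases}\tag{4.2}$$
Interior estimates also give
$$|\nabla u|\le \frac C{\ell\rho^2}\quad(\rho\ge1),\qquad |\nabla u|\le C(|s|+\rho)^{\nu-1}\quad\big(\rho\ge\max(s,2a)\big).$$

**Proof of (c).** If $\sigma_1<\frac14$, the level curve consists of the segment $\{s=\sigma_1,\ \rho\le\sigma_1\}$ and the half-line $\{\rho=\sigma_1,\ s\le\sigma_1\}$. If $\sigma_1>\frac14$, it is $\{s=\sigma_1\}$. In either case we integrate the gradient bounds, using $r^\sharp\ge\beta s/2$ for $s\ge2a$ and $t\ge\frac12$.

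**Proof of (a).** The first two integral bounds follow directly from the gradient bounds.

For the third, the harmonic function $w=\ell u+\log\rho$ is bounded in the region of (4.1). Take any sequence with $\delta_0\to0$, and points with $|t|\le\frac12$ and $\ell\delta\le\rho\le1/\ell$. Rescale $w$ by the factor $\rho$ about the nearest point of the axis. A subsequence converges to a bounded harmonic function on $\mathbb R^3$ minus a line. The line is removable, so the limit is constant.

Thus $\rho|\nabla w|=o(1)$ uniformly in this range, which contributes $(1+o(1))/\ell$ to $\int u_\rho^2\rho\,d\rho$. By the gradient bounds, the remaining values of $\rho$ contribute $O(\ell^{-2}\log\ell)$. ∎
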